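# A Primal-Dual Method That Solves the Gaussian Max-Cut Relaxation to Polynomial Accuracy in a Constant Number of Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We propose a primal-dual iteration for the semidefinite relaxation of max-cut. It uses one spectral decomposition per step, fixed step lengths and no line search. We analyze it on the complete graph with $n$ nodes and independent, identically distributed Gaussian weights of nonnegative mean and known variance. For large $n$, with high probability, it yields feasible primal and dual solutions with gap $\epsilon$ after $O(1+\log(1/\epsilon)/\log n)$ iterations. Thus any inverse polynomial accuracy is reached in a number of iterations independent of $n$, and the problem is solved in nearly matrix multiplication time. On these instances the optimal solution also satisfies all triangle inequalities.

Key words: semidefinite programming, max-cut relaxations, primal-dual methods, average-case analysis, random matrices.

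AMS Subject Classification: Primary 90C22, Secondary 60B20, 68Q25, 90C27

## 1 Introduction

Semidefinite programs are solved in far fewer iterations than the theory promises. Helmberg, Rendl, Vanderbei and Wolkowicz [10] tested their interior-point method on the max-cut relaxation of random graphs with 100 to 500 nodes. It took between 12 and 14 iterations at every size. The guarantee for path-following methods is of order $\sqrt n$ iterations per digit [15, 16]. Can random max-cut relaxations really be solved accurately with a number of matrix factorizations that does not grow with $n$? We show that for Gaussian weights they can.

Fix $m\ge0$ and $\sigma>0$, and let the edge weights $a_{ik}=a_{ki}$, $i<k$, be independent $N(m,\sigma^2)$ variables. The choice $m=\sigma=1/2$ has the mean and variance of the random graphs in [10]. Put $C_{ik}=-a_{ik}/(\sigma\sqrt n)$ and $C_{ii}=0$. Up to an additive constant, a cut $x\in\{-1,1\}^n$ has weight $\frac14\sigma\sqrt n\,x^TCx$. With $e$ the vector of all ones, the relaxation and its dual are

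$$\text{(SDP)}\quad\begin{array}{ll}\text{maximize}&\operatorname{tr}CX\\ \text{subject to}&\operatorname{diag}(X)=e\\&X\succeq0,\end{array}\qquad\qquad\text{(DSDP)}\quad\begin{array}{ll}\text{minimize}&e^Ty\\ \text{subject to}&Z=\operatorname{Diag}(y)-C\\&Z\succeq0.\end{array}$$

Let $\Pi$ be the projection onto the positive semidefinite matrices of trace one. Starting from $Y_0=0$ and $w_0=0$, we iterate

$$Y_t=\Pi\big(Y_{t-1}+C-\operatorname{Diag}(w_{t-1})\big),\qquad w_t=w_{t-1}+\tfrac12\big(n\operatorname{diag}(Y_t)-e\big).\tag{1.1}$$

Our main result, Theorem 10, states that for large $n$, with high probability, the matrices $X_t=nY_t$ converge to an optimal solution $X$, and

$$\|X_t-X\|_F\le n^{2-t/100}\qquad\text{for all }t\ge1.$$

The bound holds from the first step, and its rate improves with the dimension. A barrier version keeps the primal and dual matrices positive definite and converges equally fast to any prescribed point of the central trajectory with parameter at most $n^{-7}$.

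There are two consequences for these instances, each valid with high probability. First, (SDP) is solved to gap $\epsilon$ in $n^{\omega+o(1)}\operatorname{polylog}(1/\epsilon)$ arithmetic operations, where $\omega$ is the exponent of matrix multiplication. Second, the iteration also solves the relaxation strengthened by all triangle inequalities, which is the second max-cut experiment of [10].

The iteration is not the Newton method of [10], and we prove nothing about the iteration count of that method. The proof uses the rotational symmetry of Gaussian weights and does not cover $0$–$1$ weights. The result is asymptotic, and its constants are not meant to predict the behavior at small $n$.

The proof has two parts. Near the top of the spectrum, the constraint operator is almost a multiple of an isometry. The rest of the spectrum contributes a regularized form of the matrix $Z^{-1}\circ X$ of [10], and this is almost the identity on $e^\perp$. With the step lengths in (1.1) these effects cancel, and the product of any two Jacobians of the iteration is small. The harder part is to establish both approximations at iterates that depend on the data. We do so by differentiating the whole computation along random rotations of the input.

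We now turn to related work. Short-step path following solves (SDP) in $n^{\omega+1/2+o(1)}$ operations per digit. The recent solvers of Song and Zhang [19] reduce the cost per iteration for general problems with $n$ constraints, but keep order $\sqrt n$ iterations. Multiplicative weight methods [1] depend polynomially on $1/\epsilon$. The scheme (1.1) is of Arrow–Hurwicz–Uzawa type [2] and is related to the boundary point method [17]. Its barrier version uses the smoothing function studied in [5]. Local linear convergence is known for related first-order methods under regularity assumptions, with a rate and a neighborhood that depend on the instance; see [12].

For Gaussian data, Montanari and Sen [14] found the leading term of the optimal value. The scale $n^{2/5}$ of the optimal rank was predicted in [3, 9] and proved by Esfandiari and Hajiaghayi [8], whose work is closest to ours. Their certificates project the spectrum onto the simplex and use half of the resulting diagonal error as a dual correction. These are essentially the ingredients of our first step. Their construction reaches an accuracy that is a fixed power of $n$, whereas we prove convergence to the exact optimum. Our self-improving estimates follow the practice of random matrix theory [6]. The general plan of showing that iterates remain in a well-conditioned region appears, with different tools, in [13].

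### 1.1 Preliminaries

The space $\mathcal M_n$ of symmetric matrices carries the trace inner product and the Frobenius norm $\|\cdot\|_F$. We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix or linear map, and $\operatorname{row}(A)$ for the largest Euclidean norm of a row of $A$. The Hadamard product is $A\circ B$, and $[A,B]=AB-BA$. Put $\bar e=e/\sqrt n$ and $P=I-\bar e\bar e^T$. The scaled constraint operator and its adjoint are

$$\mathcal AH=\sqrt{n/2}\;P\operatorname{diag}(H),\qquad\mathcal A^Tv=\sqrt{n/2}\;\operatorname{Diag}(Pv).$$

Throughout, $n$ is large, $c$ denotes a positive constant, and $f\lesssim g$ means $f=O(g)$. An event has *overwhelming probability* if, for every $D$, it fails with probability at most $n^{-D}$ for large $n$. We write $f\lessapprox b$ if, for every $\varepsilon>0$, the inequality $f\le n^\varepsilon b$ has overwhelming probability. These estimates will be uniform in matrix indices and in the barrier parameter.

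We often use the following *self-improvement*. Let $f\le n^{O(1)}$, and let $b\ge n^{-O(1)}$ be deterministic. Suppose that $f\lessapprox N$ implies $f\lessapprox b+n^{-c}N$ for all deterministic $N\ge b$. Then finitely many repetitions give $f\lessapprox b$.

## 2 The Primal-Dual Iteration

For $\mu>0$, the conditions

$$\operatorname{diag}(X)=e,\qquad Z=\operatorname{Diag}(y)-C,\qquad ZX=\mu I,\qquad X,Z\succeq0\tag{2.1}$$

define the central trajectory. For $\mu=0$ they characterize optimality. We fix $0\le\mu\le n^{-7}$ and put

$$\varphi(s)=\tfrac12\Big(s+\sqrt{s^2+4\mu/n}\Big),\qquad\Pi(S)=\varphi(S-\tau I),$$

where $\tau=\tau(S)$ is determined by $\operatorname{tr}\Pi(S)=1$. For $\mu=0$ this is the projection used in the introduction. We run (1.1) with this $\Pi$ and define

$$S_t=Y_{t-1}+C-\operatorname{Diag}(w_{t-1}),\quad\tau_t=\tau(S_t),\quad X_t=nY_t,\quad y_t=w_{t-1}+\tau_te,\quad Z_t=\varphi(\tau_tI-S_t).$$

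Since $\varphi(s)\varphi(-s)=\mu/n$, every iterate satisfies $Z_tX_t=\mu I$ and $X_t,Z_t\succeq0$. Only the linear equations can fail. Put $u_t=Y_t-Y_{t-1}$ and $v_t=\mathcal AY_t$. From $\varphi(s)-\varphi(-s)=s$ we get

$$Z_t=\operatorname{Diag}(y_t)-C+u_t,\qquad\operatorname{diag}(X_t)-e=\sqrt{2n}\,v_t.\tag{2.2}$$

We measure progress by the residual $r_t=(u_t,v_t)\in\mathcal M_n\times e^\perp$, with $\|r_t\|^2=\|u_t\|_F^2+|v_t|^2$. Note that

$$\|r_1\|\le\sqrt n,\qquad S_{t+1}-S_t=u_t-\mathcal A^Tv_t,\qquad\|S_{t+1}-S_t\|_F\le\sqrt n\,\|r_t\|.\tag{2.3}$$

Until the end of Section 6 we assume $\mu>0$, so that $\Pi$ is smooth. Let $s_j$ be the eigenvalues of $S-\tau I$. In an eigenbasis, the derivative $\mathcal D_0$ of the matrix function $\varphi$ multiplies entry $(j,l)$ by the divided difference

$$D_{jl}=D_{lj}=\frac{\varphi(s_j)}{\varphi(s_j)+\varphi(-s_l)}.$$

Differentiating the trace condition shows that the derivative of $\Pi$ at $S$ is

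$$\mathcal DH=\mathcal D_0H-\frac{\langle\mathcal D_0I,H\rangle}{\langle\mathcal D_0I,I\rangle}\,\mathcal D_0I.\tag{2.4}$$

Thus $0\preceq\mathcal D\preceq\mathcal D_0\preceq\mathrm{Id}$, and $\mathcal DH$ is traceless. In particular, $\Pi$ is 1-Lipschitz. Define

$$\mathbf T(S)(u,v)=\big(\mathcal DH,\;v+\mathcal A\mathcal DH\big),\qquad\text{where }H=u-\mathcal A^Tv.$$

By (2.3) we have the exact recursion

$$r_{t+1}=\int_0^1\mathbf T\big((1-s)S_t+sS_{t+1}\big)\,r_t\,ds.\tag{2.5}$$

## 3 Gaussian Weights

Put $\beta=m\sqrt n/\sigma$, so that $0\le\beta\le n$. Off the diagonal, $C$ agrees with

$$W=W_{\rm GOE}-\beta\bar e\bar e^T.$$

Here $W_{\rm GOE}$ is symmetric with independent centered Gaussian entries, of variance $1/n$ off the diagonal and $2/n$ on it. Adding a multiple of $I$ to $S$ changes neither $\Pi(S)$ nor $\mathbf T(S)$. For the analysis in Sections 4–6 we therefore add $(\operatorname{tr}W/n)I$ to every $S_t$, which gives

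$$S_{t+1}=W+Y_t-\operatorname{Diag}(\delta_t),\qquad\delta_0=P\operatorname{diag}(W),\qquad\delta_t=\delta_{t-1}+\sqrt{n/2}\;\mathcal AY_t.\tag{3.1}$$

Let $\kappa=n^{-2/5}$ and $R_s=((2+s)I-W)^{-1}$. With overwhelming probability, the following hold for all $\kappa\le s\le1$.

* **(H1)** $\|W+\beta\bar e\bar e^T\|\le3$ and $\lambda_{\max}(W)\le2+\kappa/2$. The matrix $W$ has $O(ns^{3/2})$ eigenvalues above $2-s$, and at least $cns^{3/2}$ in $(2-s,2-s/2]$.
* **(H2)** $\operatorname{tr}R_s/n=1+O(\sqrt s)$.
* **(H3)** $\bar e^TR_\kappa\bar e\le2/(1+\beta)$.

Indeed, the rigidity theorem [7, Theorem 2.2] implies that every eigenvalue of $W_{\rm GOE}$ is at distance $\lessapprox n^{-2/3}$ from the corresponding quantile of the semicircle law. This gives (H1) and (H2) for $\beta=0$, and interlacing extends them to $\beta>0$. For $\beta=0$, rotational invariance and concentration on the sphere give $g:=\bar e^TR_\kappa\bar e\le2$. The rank-one term replaces $g$ by $g/(1+\beta g)$, which proves (H3).

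We assume (H1)–(H3) from now on. For a fixed $\chi\in(0,1/20]$ we use the parameters

$$\eta=n^\chi\kappa,\qquad K=n\eta^{3/2},\qquad\alpha=\sqrt{\kappa/\eta},\qquad\theta=\sqrt\kappa\,\eta^{-1/4}.$$

Unless a statement is made for every $\chi$, we take $\chi=1/20$. In that case

$$\alpha=n^{-1/40}=K/\sqrt n,\qquad\theta=\alpha^{9/2},\qquad\sqrt\kappa=\alpha^8,\qquad\kappa K=\alpha^{-3}.\tag{3.2}$$

We abbreviate $R=R_\eta$ and $U_0=\eta R$. With a matrix $S$ we associate

$$Y=\Pi(S),\qquad G=((2+\eta)I-S)^{-1},\qquad U=\eta G.$$

One may think of $U$ as a soft projector onto the $K$ leading eigenvectors of $S$. We also need the operators

$$\mathcal UM=UMU,\qquad\mathcal U_0M=U_0MU_0,\qquad\mathcal FH=GHY+YHG.$$

Finally, $\mathcal N$ is the orthogonal projection onto $\{M:\langle U^2,M\rangle=0\}$, the space on which $\mathcal UM$ is traceless.

## 4 Contraction at Regular Points

This section is deterministic. We first split $\mathcal D$ into an explicit part and a part that is concentrated near the top of the spectrum.

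**Lemma 1** *For every $\chi$, if $\|R^{1/2}(S-W)R^{1/2}\|\le1/4$, then*

*(a) $0\prec U\preceq2I$, $\ \operatorname{tr}U^2\lesssim K\lesssim\operatorname{tr}U^4$, $\ \|Y\|\le5\eta$, and $Y\preceq O(\eta)U^2$;*

*(b) $\mathcal D\preceq O(1)\,\mathcal U$, and $\mathcal D=\mathcal F+\mathcal U\mathcal L\,\mathcal U$ for a self-adjoint $\mathcal L$ with $\|\mathcal L\|=O(1)$.*

**Proof.** We have $\frac34R^{-1}\preceq G^{-1}\preceq\frac54R^{-1}$. With (H1) this gives the claims on $U$, and also $U\succeq n^{-3/2}I$. It shows further that $\lambda_{\max}(S)\le2+\eta/2$ and that $S$ has at least $cK\ge1/\eta$ eigenvalues above $2-2\eta$. Since $\operatorname{tr}Y=1$ and $n\varphi(0)<1$, we obtain $2-3\eta\le\tau\le\lambda_{\max}(S)$. Hence $\|Y\|\le5\eta$, and $\tilde\eta:=2+\eta-\tau$ lies in $[\eta/2,4\eta]$.

In this proof write $Y_j=\varphi(s_j)$, $Z_j=\varphi(-s_j)$, $G_j=1/(\tilde\eta-s_j)$ and $U_j=\eta G_j$. Call $j$ *near* if $s_j\ge-\eta$, and *far* otherwise. A near index has $U_j\ge1/5$. A far index has $Y_j\le n^{-8}/\eta$ and $Z_j\ge1/(5G_j)$. This proves $Y\preceq O(\eta)U^2$. We claim that

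$$D_{jl}\lesssim U_jU_l,\qquad D_{jj}\lesssim U_j^4,\qquad|D_{jl}-Y_jG_l-G_jY_l|\lesssim U_j^2U_l^2.$$

If both indices are near, the left sides are $O(1)$. If both are far, the left sides are $O(n^{-7})$, while $U_j^2U_l^2\ge n^{-6}$. If $j$ is near and $l$ is far, then $D_{jl}\le Y_j/Z_l\le25U_l$ and $G_jY_l=O(n^{-7})$. Moreover,

$$|D_{jl}-Y_jG_l|=\frac{Y_jG_l\,|\tilde\eta-Y_j-Y_l|}{Y_j+Z_l}\lesssim U_l^2.$$

This proves the claim, and hence (b) with $\mathcal D_0$ in place of $\mathcal D$. The rank-one term in (2.4) can be absorbed into $\mathcal L$, because

$$\|\mathcal U^{-1}\mathcal D_0I\|_F^2=\sum_jD_{jj}^2/U_j^4\lesssim\sum_jD_{jj}=\langle\mathcal D_0I,I\rangle.\qquad\square$$

We call $S$ *$\gamma$-regular* if

* **(R0)** $\|\mathcal U_0(\mathcal A^T\mathcal A-\mathrm{Id})\,\mathcal U_0\|\le\gamma$;
* **(R1)** $\|R^{1/2}(S-W)R^{1/2}\|\le\gamma$ and $\|Y\|\le\gamma^2\eta$;
* **(R2)** $\|\mathcal A(\mathcal U-\mathcal U_0)\mathcal N\|\le\gamma$ and $\|\mathcal A\,\mathcal U\|\le\gamma\sqrt{\eta K}$;
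* **(R3)** $\|nP(G\circ Y)P-P\|\le\gamma$.

The first condition concerns $W$ alone.

**Lemma 2** *Let $\alpha\le\gamma\le1/4$. If $S$ and $\tilde S$ are $\gamma$-regular, then*

$$\|\mathbf T(S)\|=O(1),\qquad\|\mathcal A\mathcal D^{1/2}\|=O(1),\qquad\|\mathbf T(\tilde S)\mathbf T(S)\|=O(\gamma).$$

*Every matrix within Frobenius distance $n^{-10}$ of $S$ is $2\gamma$-regular.*

**Proof.** Put $V=U^4/\operatorname{tr}U^4$ and $\mathcal VH=H-(\operatorname{tr}H)V$. Then $\mathcal V\mathcal U=\mathcal U\mathcal N$. Since $\mathcal D$ is self-adjoint with traceless range, $\mathcal D=\mathcal V\mathcal D\mathcal V^T$. Lemma 1 therefore gives

$$\mathcal D=\mathcal E\mathcal E^T+\mathcal U\mathcal N\mathcal L\mathcal N\mathcal U,\qquad\mathcal E=\mathcal V\mathcal F^{1/2}.\tag{4.1}$$

We have $\|V\|_F\lesssim K^{-1/2}\le\gamma\sqrt\eta$. Also $|\mathcal AV|\lesssim\gamma\sqrt\eta$ by (R2), because $V=\mathcal U(U^2)/\|U^2\|_F^2$. Since $\|\mathcal F^{1/2}I\|_F^2=2\operatorname{tr}GY\le4/\eta$, it follows that

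$$\mathcal E=\mathcal F^{1/2}+O(\gamma),\qquad\mathcal A\mathcal E=\mathcal A\mathcal F^{1/2}+O(\gamma).$$

Now $\|\mathcal F\|\le4\gamma^2$ by (R1), and $\mathcal A\mathcal F\mathcal A^T=nP(G\circ Y)P$. With (R3) we get

$$\|\mathcal E\|=O(\gamma),\qquad\mathcal A\mathcal E\mathcal E^T\mathcal A^T=P+O(\gamma).$$

So for $\|(u,v)\|=1$ and $H=u-\mathcal A^Tv$, both $\mathcal E\mathcal E^TH$ and $v+\mathcal A\mathcal E\mathcal E^TH$ are $O(\gamma)$.

It remains to treat the second term of (4.1). By (R1), $\|\mathcal U-\mathcal U_0\|=O(\gamma)$, and by (R0), $\|\mathcal A\,\mathcal U_0\|=O(1)$. Using (R2) we may replace $\mathcal U$ by $\mathcal U_0$, and we obtain

$$\mathbf T(S)=\mathbf B\,\mathcal N\mathcal L\mathcal N\,\mathbf C+O(\gamma),\qquad\mathbf BM=(\mathcal U_0M,\mathcal A\,\mathcal U_0M),\qquad\mathbf C(u,v)=\mathcal U_0(u-\mathcal A^Tv).$$

The maps $\mathbf B$ and $\mathbf C$ have bounded norm and do not depend on $S$. By (R0),

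$$\mathbf C\mathbf B=\mathcal U_0(\mathrm{Id}-\mathcal A^T\mathcal A)\,\mathcal U_0=O(\gamma).$$

This proves both bounds on $\mathbf T$. Applying $\mathbf T(S)$ to $(0,v)$ shows that $\mathcal A\mathcal D\mathcal A^T=O(1)$. The last assertion holds because, near a regular point, all left sides in (R1)–(R3) are Lipschitz in $S$ with constant at most $n^5$. □

The operator $\mathcal L$ may change abruptly when an eigenvalue of $S$ crosses $\tau$. The lemma requires no continuity of $\mathcal L$, and so we need no gap in the spectrum.

## 5 Regularity of the Iterates

### 5.1 Differentiating Along Rotations

Let $\mathcal G=\{Q\in SO(n):Qe=e\}$. This group is a copy of $SO(n-1)$, and it contains all even permutation matrices $\pi$. The law of $W$ is invariant under conjugation by $\mathcal G$, and so are (H1)–(H3). We may therefore take

$$W=Q\hat WQ^T,$$

where $\hat W$ is a fixed matrix satisfying (H1)–(H3) and $Q$ is Haar distributed on $\mathcal G$. All estimates will be uniform in $\hat W$.

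For a skew-symmetric $\Omega$ with $\Omega e=0$, let $F'$ be the derivative of $F(\exp(s\Omega)Q)$ at $s=0$. Thus $Q'=\Omega Q$ and $W'=[\Omega,W]$. A bound stated *for all $\Omega$* holds for all these directions simultaneously. Otherwise $\Omega$ is random: it is independent of $Q$, and Gaussian with covariance $\mathrm{Id}/n$ on this space of directions. A smooth matrix-valued function on $\mathcal G$ is *tame* if its dimensions, values and first derivatives are bounded by $n^{O(1)}$. For fixed $t$, the functions $Y_t$, $\delta_t$ and $S_t$ are tame.

**Lemma 3** *Let $F$ be tame and let $b\ge n^{-O(1)}$ be deterministic. If $\|F'\|\lessapprox b$, then $\|F-\mathbb EF\|\lessapprox b$.*

**Proof.** By symmetric dilation we may assume that $F$ is symmetric, of order $d$. Huang and Tropp [11, Theorem 1.1] prove that on a compact Euclidean submanifold with Ricci curvature at least $\rho>0$,

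$$\mathbb E\operatorname{tr}(F-\mathbb EF)^{2q}\le\Big(\frac{2q-1}\rho\Big)^q\,\mathbb E\operatorname{tr}\Big(\sum_k(\partial_kF)^2\Big)^q,\qquad q=1,2,\dots,$$

where the $\partial_k$ form an orthonormal frame. For $\mathcal G$ we have $\rho\ge cn$ and $\sum_k(\partial_kF)^2=n\,\mathbb E_\Omega(F')^2$. Hence $\mathbb E\|F-\mathbb EF\|^{2q}\le O_q(d)\,\mathbb E\|F'\|^{2q}$. By tameness, the last expectation is $\lessapprox b^{2q}$. Now apply Markov's inequality with $q$ large. □

Given $Q$, the matrix $F'$ is centered Gaussian. Any centered Gaussian matrix $\Phi$ of polynomial dimensions satisfies, by [20, Theorem 4.1.1],

$$\|\Phi\|^2\lessapprox\max_{|x|=1}\mathbb E|\Phi x|^2+\max_{|h|=1}\mathbb E|\Phi^Th|^2.\tag{5.1}$$

Second moments are monotone in the covariance. When bounding them, we may replace $\Omega$ by a matrix $\Gamma$ with independent $N(0,1/n)$ entries.

We need one exact expectation. We have $Q^Te_i=\bar e/\sqrt n+\sqrt{1-1/n}\,\zeta$, with $\zeta$ uniform on the unit sphere of $e^\perp$. For fixed $H\in\mathcal M_n$, the second and fourth moments of $\zeta$ give

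$$\mathbb E|\mathcal A(QHQ^T)|^2=2|PH\bar e|^2+\frac{n-1}{n+1}\Big(\|PHP\|_F^2-\frac{(\operatorname{tr}PHP)^2}{n-1}\Big)\le\|H\|_F^2.\tag{5.2}$$

Call a tame function $S:\mathcal G\to\mathcal M_n$ *admissible* if $S(\pi Q)=\pi S(Q)\pi^T$ for even permutations $\pi$, and the following two conditions hold.

* **(A1)** $S'=[\Omega,S]+\Xi$, where $\Xi=\Xi_1+\operatorname{Diag}(\xi)$ with $\Xi_1\in\mathcal M_n$ and $\xi\in e^\perp$ linear in $\Omega$, and
$$\|\Xi_1\|_F+|\xi|/\sqrt n\lessapprox\sqrt\kappa\,\|\Omega\|_F\quad\text{for all }\Omega.$$
* **(A2)** $\|R^{1/2}(S-W)R^{1/2}\|\lessapprox\alpha$ for every $\chi$.

Condition (A1) says that $S$ nearly rotates with $W$. The function $W$ is admissible with $\Xi=0$, and convex combinations of admissible functions are admissible.

By (A1), in bounding second moments up to $\lessapprox$ we may replace $\Xi$ by

$$\sqrt\kappa\,\big(\Gamma+\operatorname{Diag}(Pg)\big),\tag{5.3}$$

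where $g$ is an independent standard Gaussian vector. We may also drop $P$. For example, (5.1) shows that for any $B\succeq0$ depending on $Q$,

$$\|B^{1/2}\Xi B^{1/2}\|^2\lessapprox\kappa\,\|B\|\max_iB_{ii}.\tag{5.4}$$

For admissible $S$, Lemma 1 applies with overwhelming probability. To make $G$ tame, we continue the function $1/(2+\eta-s)$ beyond $s=2+3\eta/4$ as a smooth nondecreasing function, with values $O(1/\eta)$ and derivative $O(1/\eta^2)$. This changes nothing where Lemma 1 applies. On that event,

$$G'=[\Omega,G]+G\Xi G,\qquad(UQ)'=(\Omega U+G\Xi U)Q,\qquad Y'=[\Omega,Y]+\mathcal D\Xi.\tag{5.5}$$

### 5.2 Admissible Functions Are Regular

In this subsection $S$ is admissible. Each estimate is obtained by finding a mean from symmetry and bounding a derivative.

**Lemma 4** *For every $\chi$ and $i\ne k$,*

$$|G_{ii}-1|\lessapprox\alpha,\qquad\operatorname{row}(G)\lessapprox\eta^{-1/4},\qquad|G_{ik}|\lessapprox\eta^{-1/4}n^{-1/2}.$$

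*Moreover, $\|Y\|\lessapprox\kappa$, $\ Y_{ii}\lessapprox1/n$, and $\operatorname{row}(Y)\lessapprox\sqrt{\kappa/n}$.*

**Proof.** By permutation symmetry, $\mathbb E\,e_i^TGQ=\mathbb E\,e^TGQ/n$, which has norm $O(1/(\eta\sqrt n))=O(1)$. Likewise

$$\mathbb EG_{ik}=\frac{\mathbb E(e^TGe-\operatorname{tr}G)}{n(n-1)}=O\Big(\frac1{n\eta}\Big)=O(n^{-1/2}).$$

Put $N=\operatorname{row}(G)$ and $\Lambda=\max_{i\ne k}|G_{ik}|$. By Lemma 1, $\|G\|_F^2/n\lesssim\eta^{-1/2}$. From (5.3) and (5.5),

$$|e_i^T(GQ)'|^2\lessapprox\eta^{-1/2}+\kappa N^4,\qquad|G_{ik}'|^2\lessapprox\frac{N^2}n+\frac{\kappa N^4}n+\kappa N^2\Lambda^2.\tag{5.6}$$

The last term comes from $\sum_lG_{il}^2G_{lk}^2\le2N^2\Lambda^2$.

For $S=W$ the terms containing $\kappa$ are absent, so Lemma 3 gives $\operatorname{row}(R)\lessapprox\eta^{-1/4}$. Then $|R_{ii}'|\lessapprox\eta^{-1/4}n^{-1/2}$, and (H2) gives $|R_{ii}-1|\lessapprox\alpha$.

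For general $S$, (A2) transfers this bound to $G_{ii}$. Consequently $\kappa N^2\le\kappa\|G\|\max_iG_{ii}\lessapprox\alpha^2$. We insert this into (5.6). Lemma 3 and self-improvement give first the bound on $N$, and then the bound on $\Lambda$.

Lemma 1 now yields $\|Y\|\le5n^\chi\kappa$ and $Y_{ii}\lessapprox\eta^{5/2}=n^{5\chi/2}/n$. The matrix $Y$ does not depend on $\chi$, which can be taken arbitrarily small. Finally, $(Y^2)_{ii}\le\|Y\|Y_{ii}$. □

For $n\times n$ matrices $A$ and $B$, define a linear map on $n\times n$ matrices by

$$(A\star B)M=P\operatorname{diag}(AMB^T).$$

Its adjoint sends $h$ to $A^T\operatorname{Diag}(Ph)B$. Hence $\|A\star B\|=\|B\star A\|$, $\ \|A\star I\|\le\operatorname{row}(A)$, and

$$(A\star B)(A_1\star B_1)^T=P(AA_1^T\circ BB_1^T)P.\tag{5.7}$$

**Lemma 5** *Let $A,B,E$ depend only on $Q$.*

*(a) We have $\sqrt n\,\|(\Omega A)\star B\|\lessapprox\|A\|\|B\|+\|A\|_F\operatorname{row}(B)$.*

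*(b) We have*

$$\|(G\Xi A)\star B\|\lessapprox\sqrt\kappa\operatorname{row}(A)\|G\star B\|+\frac{\theta\|A\|\|B\|}{\sqrt n}+\sqrt\kappa\,\|A\star B\|+\sqrt{\frac\kappa n}\max_{\|M\|_F=1}|\operatorname{tr}AMB^T|.$$

*If the map on the left is restricted to a subspace depending only on $Q$, the maximum may be restricted to that subspace.*

*(c) Let $A,B,E$ be symmetric. If, given $Q$, the matrix $\Phi$ is centered Gaussian with covariance at most $\mathrm{Id}/n$, then*

$$\sqrt n\,\|P(A\circ(B\Phi E))P\|\lessapprox\operatorname{row}(E)\|A\star B\|+\operatorname{row}(B)\|A\star E\|.$$

**Proof.** We condition on $Q$ and apply (5.1). Let $\|M\|_F=1$ and $H=AMB^T$, and let $h\in e^\perp$ be a unit vector.

For (a), the two second moments are at most

$$\mathbb E|\operatorname{diag}(\Gamma H)|^2=\frac{\|H\|_F^2}n,\qquad\mathbb E\|A^T\Gamma^T\operatorname{Diag}(h)B\|_F^2\le\frac{\|A\|_F^2\operatorname{row}(B)^2}n.$$

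For (b), (5.3) and Lemma 4 give

$$\mathbb E|\operatorname{diag}(G\Xi H)|^2\lessapprox\frac\kappa n\operatorname{row}(G)^2\|H\|_F^2+\kappa\sum_{i,l}G_{il}^2H_{li}^2\lessapprox\frac{\theta^2}n\|H\|_F^2+\kappa|\operatorname{diag}(H)|^2.$$

Here $|\operatorname{diag}(H)|^2\le\|A\star B\|^2+(\operatorname{tr}H)^2/n$. For the adjoint,

$$\mathbb E\|A^T\Xi\,G\operatorname{Diag}(h)B\|_F^2\lessapprox\kappa\operatorname{row}(A)^2\|G\operatorname{Diag}(h)B\|_F^2\le\kappa\operatorname{row}(A)^2\|G\star B\|^2.$$

For (c), coordinate $k$ of $(A\circ(B\Phi E))^Th$ equals $(B\operatorname{Diag}(h)Ae_k)^T\Phi\,Ee_k$. The variances of these coordinates sum to at most $\operatorname{row}(E)^2\|A\star B\|^2/n$. Transposition gives the other second moment. □

We now take $\chi=1/20$ and use (3.2) freely. The next lemma establishes (R0) and (R2).

**Lemma 6** *We have*

$$\|U\star U\|\lessapprox\sqrt{\kappa K/n},\qquad\|\mathcal A(\mathcal U-\mathcal U_0)\mathcal N\|\lessapprox\alpha,\qquad\|\mathcal U_0(\mathcal A^T\mathcal A-\mathrm{Id})\,\mathcal U_0\|\lessapprox\alpha.$$

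**Proof.** Put $F=(UQ)\star(UQ)$ and $F_0=(U_0Q)\star(U_0Q)$. Then $\|F\|=\|U\star U\|$. Since $F(\pi Q)=\pi F(Q)$, all rows of $\mathbb EF$ are equal. Its range lies in $e^\perp$, so $\mathbb EF=0$.

Both $U$ and $U_0$ have Frobenius norm $O(\sqrt K)$ and row norms $\lessapprox\eta^{3/4}=\sqrt{K/n}$. If $\|F\|\lessapprox N$, then (5.5) and Lemma 5(a,b) give

$$\|F'\|\lessapprox n^{-1/2}+\theta N+\sqrt{\kappa K/n}.$$

The last summand is the trace term in Lemma 5(b). Lemma 3 and self-improvement prove the first claim, that is, $\|F\|\lessapprox\alpha^{-3/2}n^{-1/2}$. For $F_0$ only the first summand occurs, so $\|F_0\|\lessapprox n^{-1/2}$.

For the second claim, let $\hat{\mathcal N}$ be the projection onto the orthogonal complement of $Q^TU^2Q$. The function $(F-F_0)\hat{\mathcal N}$ is tame and has mean zero, as above. Its derivative has three kinds of terms.

Up to the factors $Q$, the terms in which $\Omega$ appears explicitly are

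$$(\Omega(U-U_0))\star U+(\Omega U_0)\star(U-U_0)$$

and their mirror images. Since $\|U-U_0\|\lessapprox\alpha$, Lemma 5(a) bounds them by $\lessapprox\alpha n^{-1/2}$.

In the terms containing $\Xi$, the trace term of Lemma 5(b) vanishes on the range of $\hat{\mathcal N}$. They are therefore $\lessapprox\theta\alpha^{-3/2}n^{-1/2}$.

The remaining term is $(F-F_0)\hat{\mathcal N}'$. We have $(Q^TUQ)'=Q^TG\Xi UQ$, and by (5.3),

$$\|G\Xi U\|_F^2\lessapprox\kappa n\operatorname{row}(G)^2\operatorname{row}(U)^2\lessapprox\theta^2K.$$

As $\|U^2\|_F\gtrsim\sqrt K$, we get $\|\hat{\mathcal N}'\|\lessapprox\theta$. So this term is also $\lessapprox\theta\alpha^{-3/2}n^{-1/2}$. Since $\theta\alpha^{-3/2}\le\alpha$, Lemma 3 proves the second claim.

For the third claim, let $J$ be the restriction of $\sqrt{n/2}\,F_0$ to $\mathcal M_n$. Let $M\in\mathcal M_n$ have norm one, and put $H=\hat UM\hat U$, where $\hat U=Q^TU_0Q$ is deterministic. Then $JM=\mathcal A(QHQ^T)$. We have $(\operatorname{tr}H)^2\lesssim K$, and $|\bar e^TH\bar e|\le|\hat U\bar e|^2\lesssim\eta$ by (H3). Thus (5.2) gives

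$$\langle M,\mathbb E(J^TJ)M\rangle=\|H\|_F^2+O(\alpha).$$

By Lemma 3 it remains to show $\|J^TJ'\|\lessapprox\alpha$. Now $J'M=\sqrt{2n}\,P\operatorname{diag}(\Omega QHQ^T)$. When $\Omega$ is replaced by $\Gamma$, these diagonal entries become independent, with variances summing to $\|H\|_F^2/n$. Therefore

$$\mathbb E_\Omega\|J^TJ'M\|_F^2\lesssim\max_i\|J^Te_i\|_F^2\lesssim n\operatorname{row}(U_0)^4\lessapprox\alpha^2.$$

As in the proof of Lemma 5(a),

$$\mathbb E_\Omega\|(J')^TJM\|_F^2\lesssim\|U_0\|_F^2\operatorname{row}(U_0)^2\|J\|^2\lessapprox\alpha^2.$$

Now (5.1) completes the proof. □

**Lemma 7** *We have $\|nP(G\circ Y)P-P\|\lessapprox\alpha$, and $n|Y_{ik}|\lessapprox\theta$ for $i\ne k$.*

**Proof.** Put $F=nP(G\circ Y)P$. By permutation symmetry,

$$\mathbb EF=\mathbb E\Big(\sum_iG_{ii}Y_{ii}-nG_{12}Y_{12}\Big)P.$$

Lemma 4 and $\operatorname{tr}Y=1$ give $\|\mathbb EF-P\|\lessapprox\alpha$. By Lemma 1,

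$$Y'=[\Omega,Y]+G\Xi Y+Y\Xi G+UMU,\qquad M=\mathcal L\,\mathcal U\Xi.\tag{5.8}$$

Given $Q$, the matrix $M$ is Gaussian. By (5.3), now with $P$ retained, its covariance has norm

$$\lessapprox\kappa/n+\kappa\|U\star U\|^2\lessapprox\kappa\alpha^{-3}/n.\tag{5.9}$$

Suppose that $\|F\|\lessapprox N$ with $N\ge1$. By (5.7) and the Schur product theorem,

$$\|Y^{1/2}\star G^{1/2}\|\lessapprox\sqrt{N/n},\qquad\|Y\star G\|\le\sqrt{\|Y\|\|G\|}\;\|Y^{1/2}\star G^{1/2}\|\lessapprox\alpha\sqrt{N/n}.$$

We bound the contribution to $F'$ of each term of $(G\circ Y)'$.

*The terms $[\Omega,G]\circ Y$ and $G\circ[\Omega,Y]$.* By Lemma 5(c) they contribute

$$\lessapprox\sqrt n\,\big(\operatorname{row}(G)\operatorname{row}(Y)+\|Y\star G\|\big)\lessapprox\theta+\alpha\sqrt N.$$

*The term $(G\Xi G)\circ Y$.* We have $\pm G\Xi G\preceq\|G^{1/2}\Xi G^{1/2}\|\,G$. By (5.4) and the Schur product theorem, the contribution is $\lessapprox\alpha N$.

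*The term $G\circ(UMU)$.* By (5.9) and Lemmas 5(c) and 6, it contributes

$$\lessapprox\sqrt{n\kappa}\,\alpha^{-3/2}\operatorname{row}(U)\,\|U\star U\|/\eta\lessapprox\theta\alpha^{-3}\le\alpha.$$

*The term $(G\Xi Y)\circ G$ and its transpose.* By (5.7),

$$P((G\Xi Y)\circ G)P=\big((G\Xi Y^{1/2})\star G^{1/2}\big)\big(Y^{1/2}\star G^{1/2}\big)^T.$$

We apply Lemma 5(b) to the first factor. For diagonal $H$ we have $\|GHG^{1/2}\|_F^2\le\|GHG\|_F\|GH\|_F$, and so

$$\kappa\|G\star G^{1/2}\|^2\le\kappa\|G\star G\|\operatorname{row}(G)\lessapprox(\kappa/\eta)^{3/2}=\alpha^3.$$

Also $\operatorname{row}(Y^{1/2})\lessapprox n^{-1/2}$, and the maximum in the trace term equals $\sqrt{\operatorname{tr}GY}\lesssim\eta^{-1/2}$. The first factor therefore has norm

$$\lessapprox\big(\alpha^{3/2}+\theta\alpha+\sqrt{\kappa N}+\alpha\big)/\sqrt n.$$

The contribution to $F'$ is $\lessapprox\alpha N$.

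Altogether $\|F'\|\lessapprox\alpha N$, and Lemma 3 gives $\|F-P\|\lessapprox\alpha N$. By self-improvement we may take $N=1$. This proves the first claim.

For the second claim, permutation symmetry gives $\mathbb EY_{ik}=\mathbb E(e^TYe-1)/(n^2-n)$, so $|\mathbb EY_{ik}|\lessapprox\kappa/n$. From (5.3), (5.8) and (5.9),

$$|Y_{ik}'|\lessapprox\frac{\operatorname{row}(Y)}{\sqrt n}+\sqrt\kappa\operatorname{row}(G)\max_{j,l}|Y_{jl}|+\sqrt{\frac{\kappa}{\alpha^3n}}\operatorname{row}(U)^2\lessapprox\frac\theta n.$$

Lemma 3 applies once more. □

Put $\gamma=n^{-1/41}$. Condition (A2) and Lemmas 4, 6 and 7 show that

$$\text{an admissible function is }\gamma\text{-regular with overwhelming probability.}\tag{5.10}$$

### 5.3 The Iterates Are Admissible

To verify (A2) we must control the mean of $Q^T\operatorname{Diag}(\delta_t)Q$. For this we use a second derivative bound, which says that rotations among eigenvectors with comparable eigenvalues have little effect on the iterates. Define

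$$\nu(\Omega)=\kappa\,\|R_\kappa^{1/2}\Omega R_\kappa^{-1/2}\|_F.$$

Pairing the entries $(j,l)$ and $(l,j)$ in an eigenbasis of $W$ shows that $\nu(\Omega)\ge\kappa\|\Omega\|_F$.

**Lemma 8** *Let $\delta:\mathcal G\to e^\perp$ be tame, with $\delta(\pi Q)=\pi\delta(Q)$ and*

$$|\delta'|/\sqrt n\lessapprox\min\{\sqrt\kappa\,\|\Omega\|_F,\ \nu(\Omega)\}\quad\text{for all }\Omega.$$

*Then $\Delta=\operatorname{Diag}(\delta)$ satisfies $\|\Delta\|\lessapprox\sqrt\kappa$, and $\|R^{1/2}\Delta R^{1/2}\|\lessapprox\alpha$ for every $\chi$.*

**Proof.** By symmetry $\mathbb E\delta=0$. For random $\Omega$, the conditional variance of $\delta_i'$ is $\lessapprox\kappa$. Lemma 3 gives the first claim.

It follows that $\Xi=[\Omega,\Delta]-\operatorname{Diag}(\delta')$ satisfies the bound in (A1). We have $(Q^T\Delta Q)'=-Q^T\Xi Q$. Put $\hat R=Q^TRQ$, which is deterministic, and $B=\mathbb E\,Q^T\Delta Q$. Lemma 3, (5.4) and $R_{ii}\lessapprox1$ give

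$$\|\hat R^{1/2}(Q^T\Delta Q-B)\hat R^{1/2}\|\lessapprox\alpha.$$

By (H3),

$$\|\hat R^{1/2}(B-PBP)\hat R^{1/2}\|\le2\|B\|\,|\hat R^{1/2}\bar e|\,\|\hat R\|^{1/2}\lessapprox\alpha.$$

So it suffices to prove $\|PBP\|\lessapprox\kappa$.

Let $L=(2+\kappa)I-\hat W$, and let $L_\perp$ be its compression to $e^\perp$. The eigenvalues of $L_\perp$ lie in $[\kappa/2,6]$. By (H1) and interlacing, $e^\perp$ splits into $O(\log n)$ spectral subspaces of $L_\perp$, each of dimension at least $c/\kappa$, on each of which the eigenvalues have bounded ratio. Fix a unit vector $x$ in one of these subspaces. It is enough to show $|Bx|\lessapprox\kappa$, uniformly in $x$.

Let $z\perp x$ be a unit vector in the same subspace. Put $\ell=PL\bar e$ and $\lambda=\bar e^TL^{-1}\bar e$, so that $1/\lambda=\bar e^TL\bar e-\ell^TL_\perp^{-1}\ell$. Block inversion, Cauchy–Schwarz and (H3) give

$$x^TL^{-1}x=x^TL_\perp^{-1}x+\lambda(x^TL_\perp^{-1}\ell)^2\le\lambda(\bar e^TL\bar e)\,x^TL_\perp^{-1}x\lesssim x^TL_\perp^{-1}x.$$

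Hence $(x^TL^{-1}x)(z^TLz)=O(1)$, and the same holds with $x$ and $z$ exchanged. So $\hat\Omega=xz^T-zx^T$ satisfies $\nu(Q\hat\Omega Q^T)\lesssim\kappa$.

Haar measure is invariant under $Q\mapsto Q\exp(s\hat\Omega)$. Differentiating the definition of $B$ along this flow gives

$$[\hat\Omega,B]=\mathbb E\,Q^T\operatorname{Diag}(\delta')Q,$$

where $\delta'$ is taken in the direction $Q\hat\Omega Q^T$. Every fixed unit vector $p$ has $\|Qp\|_\infty\lessapprox n^{-1/2}$. Therefore $|[\hat\Omega,B]p|\le\mathbb E\,|\delta'|\,\|Qp\|_\infty\lessapprox\kappa$. Now

$$x^T[\hat\Omega,B]x=2x^TBz,\qquad[\hat\Omega,B]z=(z^TBz)x-(x^TBz)z-Bx.$$

These identities imply $|Bx|\lessapprox\kappa+|z^TBz|$.

It remains to choose $z$. Let $E$ be the projector onto the space from which $z$ may be taken. Its rank $k$ is $\gtrsim1/\kappa$. By (5.2),

$$|\operatorname{tr}EB|=|\mathbb E\langle\delta,P\operatorname{diag}(QEQ^T)\rangle|\lessapprox\sqrt{n\kappa}\,\sqrt{k/n}\lesssim\kappa k.$$

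Some unit vector $z$ in the range of $E$ attains the average value $z^TBz=\operatorname{tr}(EB)/k$. This choice gives $|Bx|\lessapprox\kappa$. □

**Lemma 9** *For every fixed $t\ge1$, the function $S_t$ is admissible.*

**Proof.** Tameness and permutation symmetry follow from (3.1). We prove by induction on $t\ge0$ that $\|Y_t\|\lessapprox\kappa$ and that, for all $\Omega$,

$$\|Y_t'-[\Omega,Y_t]\|_F+|\delta_t'|/\sqrt n\lessapprox\sqrt\kappa\,\|\Omega\|_F,\tag{5.11}$$

$$\|Y_t'\|_F+|\delta_t'|/\sqrt n\lessapprox\nu(\Omega).\tag{5.12}$$

For $t=0$ we have $Y_0=0$. Since $\Omega\bar e=0$, (H1) gives $|\delta_0'|\le\|[\Omega,W]\|_F\le6\|\Omega\|_F$. Both bounds follow from $n^{-1/2}\le\kappa$.

Assume the bounds for $t$, and put $S=S_{t+1}$. Lemma 8 applies to $\delta_t$. Together with $\|Y_t\|\lessapprox\kappa$ it gives (A2). It also gives (A1), with

$$\Xi_1=Y_t'-[\Omega,Y_t]+[\Omega,\operatorname{Diag}(\delta_t)],\qquad\xi=-\delta_t'.$$

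Thus $S$ is admissible, and $Y=Y_{t+1}$ satisfies $\|Y\|\lessapprox\kappa$ by Lemma 4.

By (5.10) and Lemma 2, with overwhelming probability we have, for all $H\in\mathcal M_n$ and $h\in e^\perp$,

$$\|\mathcal DH\|_F+|\mathcal A\mathcal DH|\lesssim\|\mathcal D^{1/2}H\|_F\le\|H\|_F,\qquad\|\mathcal D^{1/2}\operatorname{Diag}(h)\|_F\lesssim|h|/\sqrt n.\tag{5.13}$$

So $\mathcal D\Xi=Y'-[\Omega,Y]$ and $\mathcal A\mathcal D\Xi$ both have norm $\lessapprox\sqrt\kappa\,\|\Omega\|_F$. Also

$$|\mathcal A[\Omega,Y]|\le\sqrt{2n}\operatorname{row}(Y)\|\Omega\|_F\lessapprox\sqrt\kappa\,\|\Omega\|_F.$$

Since $\delta_{t+1}'=\delta_t'+\sqrt{n/2}\,\mathcal AY'$, this proves (5.11) for $t+1$.

For (5.12), write $Y'=\mathcal D([\Omega,W]+Y_t'-\operatorname{Diag}(\delta_t'))$. We have $G\preceq\frac43R_\kappa$ and $[\Omega,W]=-[\Omega,R_\kappa^{-1}]$. For every $\chi$, Lemma 1(b) therefore gives

$$\|\mathcal D^{1/2}[\Omega,W]\|_F\lesssim\eta\,\|R_\kappa^{1/2}[\Omega,R_\kappa^{-1}]R_\kappa^{1/2}\|_F\le2n^\chi\nu(\Omega).$$

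As $\chi$ is arbitrarily small, the left side is $\lessapprox\nu(\Omega)$. The induction hypothesis and (5.13) now prove (5.12) for $t+1$. □

## 6 Convergence

The estimates of Section 5 cover any fixed number of steps. This is enough, because afterwards the iterates are confined to a small ball of regular points.

**Theorem 10** *Fix $m\ge0$, $\sigma>0$ and $D>0$, and let $C$ be formed from independent $N(m,\sigma^2)$ weights as in Section 1. For all sufficiently large $n$ and each $\mu\in[0,n^{-7}]$, the following holds with probability at least $1-n^{-D}$. The iterates $(X_t,y_t,Z_t)$ converge to a solution $(X,y,Z)$ of (2.1), which is optimal if $\mu=0$. For all $t\ge1$,*

$$\|r_t\|\le n^{1-t/100},\qquad\|X_t-X\|_F\le n^{2-t/100}.$$

*Moreover, $|X_{ik}|\le n^{-1/10}$ for all $i\ne k$.*

**Proof.** First let $\mu>0$, and put $T=1300$. By Lemma 9, the functions $(1-s)S_t+sS_{t+1}$ are admissible, uniformly in $s\in[0,1]$ and $t\le T$. We apply (5.10) on a grid of polynomially many values of $s$ and use the last assertion of Lemma 2. With overwhelming probability, $S_T$ is $\gamma$-regular and the segments $[S_t,S_{t+1}]$, $t\le T$, consist of $2\gamma$-regular points. So does the ball of radius $n^{-10}$ around $S_T$.

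As long as the segments are $2\gamma$-regular, (2.5) and Lemma 2 give

$$\|r_{t+2}\|\le O(\gamma)\|r_t\|\le n^{-1/50}\|r_t\|.$$

Also $\|r_1\|\le\sqrt n$ and $\|r_2\|=O(\sqrt n)$. Hence $\|r_t\|\le n^{1-t/100}$ whenever the segments from $S_1$ to $S_t$ are $2\gamma$-regular. If this is the case for some $t\ge T$, then by (2.3),

$$\sum_{j=T}^t\|S_{j+1}-S_j\|_F\le\sum_{j\ge T}n^{3/2-j/100}\le n^{-10}.$$

So the next segment lies in the ball. By induction, the bound on $r_t$ holds for all $t$. By Lemma 7 we may also assume that the off-diagonal entries of $X_T$ are at most $\frac12n^{-1/10}$ in absolute value.

These bounds on $r_t$ and $X_T$ hold with probability at least $1-n^{-D}$, uniformly in $\mu>0$. Take a sequence $\mu_j\downarrow0$. With probability at least $1-n^{-D}$ they hold for infinitely many $j$. Each iterate is continuous in $\mu$, so they then hold for $\mu=0$ as well.

The residuals are summable, so the iterates converge. By (2.2) the limit satisfies (2.1). Finally,

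$$\|X_t-X\|_F\le n\sum_{j>t}\|r_j\|\le n^{2-t/100}.$$

The case $t=T$ gives the bound on $X_{ik}$. □

## 7 Applications

Both results of this section concern the Gaussian model of Theorem 10, with $n$ sufficiently large.

### 7.1 Feasible Solutions and Running Time

**Corollary 11** *Let $0<\epsilon\le1/2$ and $0\le\mu\le\min\{n^{-7},\epsilon/(2n)\}$. With overwhelming probability,*

$$t=\Big\lceil600+100\,\frac{\log(1/\epsilon)}{\log n}\Big\rceil$$

*iterations and $O(n^2)$ further operations yield feasible solutions of (SDP) and (DSDP) with duality gap at most $\epsilon$. With probability $1-o(1)$, a randomized implementation finds such solutions in $n^{\omega+o(1)}\operatorname{polylog}(1/\epsilon)$ arithmetic operations.*

**Proof.** We return to the unshifted notation of Section 2. Put $b=\|\operatorname{diag}(X_t)-e\|_\infty\le\sqrt{2n}\,\|r_t\|$ and

$$\bar X=\frac{X_t+\operatorname{Diag}\big((1+b)e-\operatorname{diag}(X_t)\big)}{1+b},\qquad\bar y=y_t+\|u_t\|_F\,e.$$

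Then $\bar X$ is feasible. By (2.2), the matrix $\bar Z=\operatorname{Diag}(\bar y)-C$ satisfies $Z_t\preceq\bar Z\preceq Z_t+2\|u_t\|_FI$, so $\bar y$ is feasible too. By (H1), (2.3) and Theorem 10, $\tau_t\le\|S_t\|\le n^2$. Hence $\operatorname{tr}Z_t=n\tau_t+\operatorname{tr}u_t\le n^3+1$. The gap is

$$\operatorname{tr}\bar Z\bar X\le n\mu+2b\operatorname{tr}Z_t+2n\|u_t\|_F\le n\mu+n^{5-t/100}\le\epsilon/2+\epsilon/n.$$

For the operation count take $\mu=0$. A randomized algorithm diagonalizes a Hermitian matrix, with relative backward error and loss of orthogonality at most $\epsilon_1$, in $n^{\omega+o(1)}\operatorname{polylog}(1/\epsilon_1)$ operations [4, 18]. Its output can be checked by matrix multiplication, and a failed call can be repeated. We then project the eigenvalues onto the simplex. Since $\Pi$ is 1-Lipschitz, this evaluates $\Pi(S)$ with error $n^{O(1)}\epsilon_1(1+\|S\|)$.

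One step of (1.1) is $O(n)$-Lipschitz. Over $t$ steps, errors thus grow by at most $O(n)^t=(n/\epsilon)^{O(1)}$. Taking $\epsilon_1$ to be a sufficiently large fixed power of $\epsilon/n$ makes all errors in the final iterate smaller than $\epsilon n^{-10}$. Adding a correspondingly small multiple of $I$ to $X_t$, and of $e$ to $\bar y$, preserves feasibility and keeps the gap below $\epsilon$. □

### 7.2 Triangle Inequalities

The stronger relaxation treated in [10] adds to (SDP) the $4\binom n3$ constraints

$$x_ix_jX_{ij}+x_ix_kX_{ik}+x_jx_kX_{jk}\ge-1,\qquad i<j<k,\quad x_i,x_j,x_k\in\{-1,1\}.$$

**Corollary 12** *With overwhelming probability, adding all triangle inequalities does not change the optimal value of (SDP). The matrix $\bar X$ of Corollary 11 is then feasible and $\epsilon$-optimal for the strengthened relaxation.*

**Proof.** By Theorem 10, the off-diagonal entries of $\bar X$, and those of the optimal solution obtained with $\mu=0$, are at most $2n^{-1/10}<1/3$ in absolute value. So both matrices satisfy every triangle inequality strictly. The strengthened feasible set is contained in that of (SDP), and the claims follow. □

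## 8 Appendix

The following MATLAB function spells out the iteration for $\mu=0$. It is included to show how little the method requires; we report no experiments. The scaling of $C$ from Section 1 is essential, since the step lengths are tied to it.

```
function [X, y] = gauss_mc(C, T)
% C: cost matrix, scaled as in Section 1;  T: number of iterations
n = size(C,1);  Y = zeros(n);  w = zeros(n,1);
for t = 1:T
    S = Y + C - diag(w);
    [V, L] = eig((S + S')/2);  s = diag(L);
    tau = max((cumsum(sort(s,'descend')) - 1) ./ (1:n)');
    Y = V * diag(max(s - tau, 0)) * V';     % primal step
    y = w + tau;                            % dual estimate
    w = w + (n*diag(Y) - 1)/2;              % dual step
end
X = n*Y;
```
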